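# Limits of Pooled Quantization for Preserving Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean measure quantization replaces $N$ probability measures by their histograms over $K$ common cells. Its guarantees require $K$ to be exponential in the dimension $d$. We ask whether other cells and atoms can do better when only the pairwise 2-Wasserstein distances have to be preserved. For a small error $\varepsilon$ and $N\ge 1/\varepsilon$, we construct measures on the unit ball for which every such scheme needs $\log K\ge\min\{\varepsilon d,N^{\varepsilon^{-c}}\}$, where $c>0$ is absolute. This holds even for soft cells adapted to the data, with atoms in any Euclidean space. In particular, $\operatorname{polylog}d$ measures can force $\exp(d/\operatorname{polylog}d)$ cells. We also show that $\log K\le N^{O(\varepsilon^{-4})}$ suffices in every dimension. The optimal dimension-free number of cells is therefore $\exp(N^{\varepsilon^{-\Theta(1)}})$.

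## 1 Introduction

Many datasets consist of probability measures $\mu^{(1)},\dots,\mu^{(N)}$ on $\mathbb R^d$, for instance one point cloud per patient or per image. Optimal transport (OT) compares them through the 2-Wasserstein distance $W_2$. Much of the subsequent analysis, including nearest neighbours, dispersion and class variances, depends only on the matrix of pairwise distances.

To make this matrix affordable, Gachon, Bigot and Cazelles (2026) cluster the pooled data once. They take an optimal $K$-point quantization $x_1,\dots,x_K$ of the mean measure $\overline\mu=\frac1N\sum_i\mu^{(i)}$, with Voronoï cells $V_1,\dots,V_K$, and set

$$\mu^{(i)}_K=\sum_{k=1}^K\mu^{(i)}(V_k)\,\delta_{x_k}.\tag{1}$$

This is *mean measure quantization* (MMQ). Their Theorem 3.3 identifies the average of $W_2^2(\mu^{(i)},\mu_K^{(i)})$ with the quantization error of $\overline\mu$, which is at most $9K^{-2/d}$ on the unit ball. The triangle inequality then gives

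$$\bigl|W_2^2(\mu_K^{(i)},\mu_K^{(j)})-W_2^2(\mu^{(i)},\mu^{(j)})\bigr|\le 24\sqrt N\,K^{-1/d}.\tag{2}$$

However, (2) is informative only when $K$ is exponential in $d$. Gachon et al. identify this limitation and suggest that a different clustering objective might avoid it. Classical quantization theory does not exclude this possibility. Its lower bounds concern the approximation of the measures themselves, whereas the distance matrix has only $\binom N2$ entries.

We therefore allow arbitrary cells and arbitrary atoms in (1), and ask how many are needed to preserve that matrix.

### 1.1 Contributions

1. We prove the lower bound $\log K\ge\min\{\varepsilon d,N^{\varepsilon^{-c}}\}$ for all schemes based on common cells (Theorem 3.1). The exponential cost of MMQ is thus unavoidable even when the distance matrix has far fewer entries than a single data point has coordinates.
2. We prove the dimension-free upper bound $\log K\le(N/\varepsilon)^{C\varepsilon^{-4}}$ (Theorem 3.2). Hence the dimension-free term of the lower bound is optimal, up to the power of $\varepsilon$ in its exponent.
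3. We exhibit $(\log\log m)^{O(1)}$ point clouds, with $m$ points in total, that need $m/(\log m)^{O(1)}$ cells at accuracy $(\log\log m)^{-O(1)}$ (Corollary 3.4).

### 1.2 Related works

Quantization of the mean measure is used for clustering by Chazal et al. (2021). Beugnot et al. (2021) use quantization to estimate OT costs. The rate $K^{-1/d}$ for approximating a single measure is classical (Graf and Luschgy, 2000).

The closest lower bounds that we know concern dimension reduction. Izzo et al. (2021) show that Gaussian projections need a dimension logarithmic in the support size to preserve OT costs. Their result does not constrain nonlinear, data-dependent schemes. Naor (2018, Question 32 and its discussion) considers compressing $N$ measures to a small support, and rules out supports of size $N^{o(1)}$ for $W_1$ over the Hamming cube. That setting allows free weights and constant distortion, and the bound is polynomial in $N$. We consider common cells, Euclidean $W_2$ and a small additive error. To our knowledge, neither of our two bounds was known in this setting.

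The proofs borrow several ideas.

- Appendix A gives approximate forms of two familiar facts: the equality case of the curvature inequality of Sturm (1999), and the Lipschitz regularity of transport from the interior of a geodesic. For the second we use the parametrization of Minty (1962) and the inequality of Carlier (2023).
- Encoding a group law with three copies of a set goes back to Dowling (1973).
- Lemma C.1 is a version of the tensor-code test of Ben-Sasson and Sudan (2006) and Viderman (2015), and we include its proof. The final spectral estimate uses a variant of the powering construction of Alon et al. (1992).
- Transport between cosets of binary codes appears in Khot and Naor (2006). Mod 2 chains are used for Hilbert embeddings by Arzhantseva et al. (2012).
- The Hankel determinants in Proposition 4.3 are inspired by the encoding through interpolation and power sums introduced for lattice problems by OpenAI (2026); see also Hair and Sahai (2026).

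## 2 Background

Throughout, $c$ and $C$ denote positive absolute constants whose values may change, and $\mathbb B^d$ is the closed Euclidean unit ball.

### 2.1 Optimal transport

For a random vector $Y$, write $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. The distance $W_2(\mu,\mu')$ is the minimum of $\|Y-Y'\|$ over couplings $Y\sim\mu$, $Y'\sim\mu'$. We call a coupling *$\delta$-optimal* if

$$\|Y-Y'\|^2\le W_2^2(\mu,\mu')+\delta,$$

and *optimal* if this holds with $\delta=0$. We use Kantorovich duality and the gluing of couplings (Villani, 2009), only for finitely supported measures.

### 2.2 Pooled quantizers

A *$K$-cell quantizer* $Q$ on $\mathbb R^d$ consists of Borel functions $Q_1,\dots,Q_K\ge0$ with sum $1$, and atoms $y_1,\dots,y_K$ in some Euclidean space $\mathbb R^{d'}$. It sends a measure $\mu$ to

$$\mu Q=\sum_{k=1}^K\Bigl(\int Q_k\,\mathrm d\mu\Bigr)\delta_{y_k}.$$

Equivalently, a point $x$ is sent to $y_k$ with probability $Q_k(x)$. This class contains MMQ and its subsampled version. It also contains the soft assignments of a mixture model, and any clustering of the pooled data performed after a projection or a feature map.

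We say that $Q$ is *$\varepsilon$-accurate* for $(\mu^{(i)})_{1\le i\le N}$ if

$$\bigl|W_2^2(\mu^{(i)}Q,\mu^{(j)}Q)-W_2^2(\mu^{(i)},\mu^{(j)})\bigr|\le\varepsilon\qquad\text{for all }i,j.$$

Let $K(N,d,\varepsilon)$ be the least $K$ such that every collection of $N$ probability measures on $\mathbb B^d$ has an $\varepsilon$-accurate $K$-cell quantizer. The cells, the atoms and $d'$ may all depend on the collection. This number is nondecreasing in $N$ and $d$, and nonincreasing in $\varepsilon$.

### 2.3 Standard tools

**Nets.** For $\varepsilon\le r$, a ball of radius $r$ in $\mathbb R^d$ contains an $\varepsilon$-net with at most $(3r/\varepsilon)^d$ points.

**Johnson–Lindenstrauss lemma.** Let $\Pi$ be a $k\times d$ matrix with independent $\mathcal N(0,1/k)$ entries. For $z\in\mathbb R^d$ and $0<\varepsilon\le1/2$,

$$\mathbb P\bigl(\bigl||\Pi z|^2-|z|^2\bigr|>\varepsilon|z|^2\bigr)\le2e^{-k\varepsilon^2/8}.\tag{3}$$

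Consequently, any $m\ge2$ points have a linear image in dimension $C\varepsilon^{-2}\log m$ that preserves their squared distances within a factor $1\pm\varepsilon$.

**Schwartz–Zippel lemma.** A nonzero polynomial of total degree $D$ over $\mathbb F_q$ vanishes on at most a fraction $D/q$ of its inputs.

**Gilbert–Varshamov bound.** For $m\ge2$, there are $m$ binary words of a common length $J\le C\log m$, any two of which differ in at least $J/4$ places.

## 3 Main results

Our main result limits every pooled quantizer, whatever objective is used to select it.

**Theorem 3.1 (Lower bound).** *There are absolute constants $c,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, $N\ge1/\varepsilon$ and $d\ge1$,*

$$\log K(N,d,\varepsilon)\ge\min\bigl\{\varepsilon d,\;N^{\varepsilon^{-c}}\bigr\}.$$

Theorem 3.1 is proven in Appendix B.1. The next result shows that a term independent of $d$ has to appear in the minimum.

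**Theorem 3.2 (Upper bound).** *For all $N,d\ge1$ and $0<\varepsilon\le1/2$,*

$$\log K(N,d,\varepsilon)\le\min\bigl\{d\log(24/\varepsilon),\;(N/\varepsilon)^{C\varepsilon^{-4}}\bigr\}.$$

Theorem 3.2 is proven in Appendix B.2. For $\varepsilon\le\varepsilon_0$ and $N\ge1/\varepsilon$, the two theorems give

$$\varepsilon^{-c}\log N\;\le\;\log\log\,\sup_dK(N,d,\varepsilon)\;\le\;C\varepsilon^{-4}\log N.$$

**Remark 3.3 (Hard cells).** The dimension-free construction uses soft cells. For finitely many atomless measures, any soft partition can be replaced by an ordinary one with the same masses under each measure (Dvoretzky et al., 1951). Theorem 3.2 then holds with ordinary partitions.

**Consequences for mean measure quantization.** The following statements are proven in Appendix B.3.

**Corollary 3.4.**

1. *For every $\beta>0$ there is $\varepsilon>0$ such that, for all large $d$, some collection of at most $d^\beta$ measures on $\mathbb B^d$ needs $e^{\varepsilon d}$ cells at accuracy $\varepsilon$.*
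2. *For all large $d$, some collection of at most $(\log d)^C$ measures on $\mathbb B^d$ needs $\exp(d/(\log d)^C)$ cells at accuracy $(\log d)^{-C}$.*
3. *For infinitely many $m$, there are at most $(\log\log m)^C$ uniform point clouds in a unit ball, whose union has $m$ points, that need $m/(\log m)^C$ cells at accuracy $(\log\log m)^{-C}$.*

By the first statement, no choice of pooled quantizer can replace the right-hand side of (2) by $e^{N^A}d^AK^{-\alpha}$, for any constants $A,\alpha>0$. Indeed, for $\beta=1/(2A)$, such a bound would make $e^{O(\sqrt d)}$ cells sufficient. In the regime of the second statement, (2) shows that MMQ attains the optimal value of $\log K$ up to a factor $\operatorname{polylog}d$.

## 4 Constructions

### 4.1 Simulating permutations with distances

We first show that a short list of distances can force the atoms of a quantizer to imitate a prescribed system of permutations and events.

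**Proposition 4.1 (Simulation).** *Let $\Omega$ be a finite set, $\mathcal G$ a set of permutations of $\Omega$ containing the identity, $\mathcal A$ a nonempty family of subsets of $\Omega$, and $M\ge2$ an integer. There is a collection of at most $CM|\mathcal G|^3|\mathcal A|^2$ uniform point clouds in a ball of radius $2M$, the largest of size $|\Omega|$, with the following property.*

*Suppose that it has a $\delta$-accurate $K$-cell quantizer with atoms in $\mathbb R^{d'}$. Put $\eta=M^2\sqrt\delta$, and write $Z\approx Z'$ for $\|Z-Z'\|\le C\eta$. Then there exist*

- *a random pair $(\omega,Y)$, with $\omega$ uniform on $\Omega$ and $Y$ taking at most $K$ values in $\mathbb R^{d'}$,*
- *$e^{4/M}$-Lipschitz maps $S_g:\mathbb R^{d'}\to\mathbb R^{d'}$ for $g\in\mathcal G$,*
- *$3$-Lipschitz functions $f,f_A:\mathbb R^{d'}\to[0,\infty)$ for $A\in\mathcal A$,*

*such that, for all $g\in\mathcal G$ and $A\in\mathcal A$:*

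*(a) $W_2(\operatorname{law}S_gY,\operatorname{law}Y)\le C\eta$ and $\bigl|\|f(Y)\|-1\bigr|\le C\eta$;*

*(b) $S_hS_gY\approx S_{hg}Y$ whenever $h,hg\in\mathcal G$;*

*(c) $f(S_gY)\approx f(Y)$;*

*(d) $f_A(Y)\approx\mathbf 1_A(\omega)f(Y)$ and $f_A(S_gY)\approx\mathbf 1_A(g\omega)f(Y)$.*

Proposition 4.1 is proven in Appendix C.1. Neither the number of measures nor the errors depend on $|\Omega|$. The Lipschitz constant $e^{4/M}$ allows $M$ of the maps to be composed with only a polynomial loss. The function $f$ is a local scale, which is needed because a quantizer may place a small mass on widely spread atoms.

### 4.2 A collection with no small quantizer

We apply Proposition 4.1 to a system that stores a polynomial in $L$ variables. The events reveal its values on the coordinate planes through a pointer. The permutations move the pointer or modify the polynomial.

Starting from one atom, we can move the pointer anywhere in $L$ steps, and thereby read a table of $q^L$ values. Local tests show that this table is close to a unique polynomial. A spectral estimate then shows that at least half as many atoms as polynomials must occur.

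**Proposition 4.2 (Hard collection).** *There is an absolute constant $C_0$ with the following property. Let $L\ge3$, let $q$ be prime, and let $D_1,\dots,D_L$ be integers with $1\le D_s\le q/(2L)$. Put $n=D_1\cdots D_L$. There are at most $q^{C_0}$ uniform point clouds in a ball of radius $4L$, whose union has between $q^n$ and $q^{n+2L+C_0}$ points, for which every $L^{-C_0}$-accurate quantizer has at least $q^n/2$ cells.*

Proposition 4.2 is proven in Appendix C.2.

### 4.3 Separating points with random tags

For the upper bound, a random projection nearly preserves the cost of the optimal plans, but it may create cheaper ones. We prevent this by appending a random tag to each point. Tags must be cheap to transport along the original plans and far apart on unrelated points. They are drawn from the following cosets.

**Proposition 4.3 (Cosets).** *For integers $n,L\ge1$, there are an integer $q\le CnL^2$ and cosets $\Gamma_h$, $h\in\{0,\dots,L\}^n$, of one linear subspace of $\mathbb F_2^{q^2}$, whose minimum Hamming distances satisfy*

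$$\tfrac q2|h-h'|_\infty\le\operatorname{dist}(\Gamma_h,\Gamma_{h'})\le q\,|h-h'|_\infty.$$

Proposition 4.3 is proven in Appendix C.3. The tags have length polynomial in $n$, although there are exponentially many cosets. This saves one exponential in Theorem 3.2.

## 5 Conclusion

We have shown that the dimension-free cost of preserving pairwise Wasserstein distances with common cells is $\exp(N^{\varepsilon^{-\Theta(1)}})$. In the worst case, changing the clustering objective cannot remove the exponential dependence on $d$ before the dimension reaches $N^{\varepsilon^{-c}}$.

The powers of $\varepsilon$ in our two bounds differ, and the lower bound assumes $N\ge1/\varepsilon$. It concerns small errors, so it does not exclude guarantees up to a large constant factor. It also uses overlapping measures and a common assignment rule. Whether a comparable bound holds when the weights are fitted separately for each measure is not settled here.

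## A Nearly optimal couplings

In this appendix we are given finitely many finitely valued random vectors $X$. To each is associated a finitely supported probability measure $\nu[X]$ on $\mathbb R^{d'}$. We assume that, for any two of them,

$$\bigl|W_2^2(\nu[X],\nu[X'])-W_2^2(\operatorname{law}X,\operatorname{law}X')\bigr|\le\delta.$$

**Lemma A.1.** *Suppose that the family contains pairwise optimally coupled vectors $X_1,\dots,X_r$ and their average $\overline X$. Then there are jointly defined $Y_a\sim\nu[X_a]$ such that every pair $(Y_a,Y_b)$ is $2r^2\delta$-optimal. In particular,*

$$\bigl|\|Y_a-Y_b\|^2-\|X_a-X_b\|^2\bigr|\le3r^2\delta.$$

*Proof.* Take $Z\sim\nu[\overline X]$ and couple each $Y_a$ optimally to $Z$. The variance identity gives

$$\begin{aligned}\sum_{a<b}\|Y_a-Y_b\|^2&\le r\sum_a\|Y_a-Z\|^2\le r\sum_a\|X_a-\overline X\|^2+r^2\delta\\&=\sum_{a<b}\|X_a-X_b\|^2+r^2\delta\le\sum_{a<b}W_2^2(\nu[X_a],\nu[X_b])+2r^2\delta.\end{aligned}$$

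The excess cost of each pair is nonnegative, so each is at most $2r^2\delta$. ∎

**Lemma A.2.** *Suppose that the family contains an optimal pair $(X^-,X^+)$ and $X=(1-\lambda)X^-+\lambda X^+$, where $1/2\le\lambda<1$. There is a $(1/\lambda)$-Lipschitz map $R:\mathbb R^{d'}\to\mathbb R^{d'}$ such that every $\delta'$-optimal coupling $(Y,Y^+)$ of $\nu[X]$ and $\nu[X^+]$ satisfies*

$$\|Y^+-R(Y)\|\le C\sqrt{\delta+\delta'}.$$

*Proof.* By duality, there is a finite convex function $\varphi$ on $\mathbb R^{d'}$ such that the excess cost of any coupling $(Y^-,Y^+)$ of $\nu[X^-]$ and $\nu[X^+]$ is

$$G:=\|Y^--Y^+\|^2-W_2^2(\nu[X^-],\nu[X^+])=2\,\mathbb E\bigl[\varphi(Y^+)+\varphi^*(Y^-)-\langle Y^+,Y^-\rangle\bigr].$$

Let $R(z)$ minimize $y\mapsto\frac\lambda2|y|^2+(1-\lambda)\varphi(y)-\langle z,y\rangle$. Strong convexity makes $R$ a $(1/\lambda)$-Lipschitz map.

Given $(Y,Y^+)$, couple $Y^-\sim\nu[X^-]$ optimally to $Y$, and put $Z=(1-\lambda)Y^-+\lambda Y^+$. Then

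$$\begin{aligned}\|Y-Z\|^2+\lambda(1-\lambda)\|Y^--Y^+\|^2&=(1-\lambda)\|Y-Y^-\|^2+\lambda\|Y-Y^+\|^2\\&\le\lambda(1-\lambda)\|X^--X^+\|^2+\delta+\delta'.\end{aligned}$$

Since $(X^-,X^+)$ is optimal, this implies $\|Y-Z\|^2+\lambda(1-\lambda)G\le2\delta+\delta'$.

The vector $w=(Z-\lambda R(Z))/(1-\lambda)$ is a subgradient of $\varphi$ at $R(Z)$. Therefore

$$\varphi(Y^+)+\varphi^*(Y^-)-\langle Y^+,Y^-\rangle\ge\langle w-Y^-,Y^+-R(Z)\rangle=\frac{\lambda}{1-\lambda}|Y^+-R(Z)|^2.$$

We obtain $\|Y-Z\|^2+2\lambda^2\|Y^+-R(Z)\|^2\le2\delta+\delta'$. The Lipschitz bound on $R$ concludes the proof. ∎

## B Proofs of Section 3

### B.1 Proof of Theorem 3.1

Shrink the collection of Proposition 4.2 by the factor $8L$, and put $\gamma=L^{-C_0}/(128L^2)$. The collection now lies in a ball of radius $1/2$, and every $2\gamma$-accurate quantizer has at least $q^n/2\ge q^{n/2}$ cells.

Apply the Johnson–Lindenstrauss lemma with error $\gamma$ to its points and the origin. The image lies in the unit ball of a space of dimension at most $L^Cn\log q$. Each squared Wasserstein distance changes by at most $\gamma$. Hence a $\gamma$-accurate quantizer for the image, composed with the projection, is $2\gamma$-accurate for the collection. For an absolute constant $C_1\ge1$, we conclude that

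$$\log K(N,d,\varepsilon)\ge\tfrac12n\log q\quad\text{if}\quad N\ge q^{C_1},\quad\varepsilon\le L^{-C_1},\quad d\ge L^{C_1}n\log q.\tag{4}$$

It remains to choose the parameters. We take $\varepsilon_0$ small enough for all the inequalities below.

If $\varepsilon d\le\log2$, the theorem holds because two antipodal Dirac masses need two cells. Assume that $\varepsilon d>\log2$. Reducing $N$ to $\max\{d,\lceil1/\varepsilon\rceil\}$, if it is larger, does not change the claimed bound. So we may also assume that $N\le3d$.

Let $L=\lfloor\varepsilon^{-1/(4C_1)}\rfloor$, and choose a prime $q$ between $\frac12N^{1/C_1}$ and $N^{1/C_1}$. Since $N\ge1/\varepsilon$, we have $q/(4L)\ge N^{1/(2C_1)}$. By taking the $D_s$ to be powers of two, we can make $n$ any power of two from $1$ up to some $n_{\max}\ge N^{L/(2C_1)}$.

The value $n=1$ satisfies the conditions in (4), because $L^{C_1}\log q\le(2d)^{1/4}\log(3d)\le d$. The largest value satisfying them gives

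$$\log K(N,d,\varepsilon)\ge\min\bigl\{\tfrac14\varepsilon^{1/4}d,\;\tfrac12N^{L/(2C_1)}\bigr\}.$$

The theorem follows with $c=1/(8C_1)$. ∎

### B.2 Proof of Theorem 3.2

Rounding to an $r$-net of $\mathbb B^d$ changes each squared Wasserstein distance by at most $8r$. Taking $r=\varepsilon/8$ proves the first bound.

For the second, it suffices to construct a $C\varepsilon$-accurate quantizer and then rescale $\varepsilon$. We may assume that $N\ge2$ and, after rounding, that $\overline\mu$ is supported on a finite number $m$ of points.

**Step 1: a sparse transport graph.** Split each support point $x$ into $\lceil m\overline\mu(\{x\})\rceil$ copies, and send $x$ to a uniformly chosen copy. The set $V$ of copies has at most $2m$ elements. Write $x_v$ for the position of $v\in V$. We regard the measures as measures on $V$, where they satisfy $\mu^{(i)}(v)\le N/m$.

For $i<j$, choose an optimal plan $\pi_{ij}$ that is a vertex of the transport polytope. It has at most $2|V|$ nonzero entries. The union of the supports of these plans is a graph on $V$ with at most $2N^2m$ edges.

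At most $\varepsilon m/N$ vertices have degree above $\Delta=4N^3/\varepsilon$. They have mass at most $\varepsilon$ under each $\mu^{(i)}$. Delete the edges at these vertices, and let $\rho$ be the distance in the remaining graph. All degrees are now at most $\Delta$, and

$$\pi_{ij}\{(v,w):\rho(v,w)>1\}\le2\varepsilon.$$

Since the cost lies in $[0,4]$, there are optimal dual potentials with values in $[-4,4]$. Round them down to multiples of $\varepsilon$. This gives functions $\alpha_{ij}:V\to[-5,4]$, for $i\ne j$, such that

$$\begin{gathered}\alpha_{ij}(v)+\alpha_{ji}(w)\le|x_v-x_w|^2,\\\int\alpha_{ij}\,\mathrm d\mu^{(i)}+\int\alpha_{ji}\,\mathrm d\mu^{(j)}\ge W_2^2(\mu^{(i)},\mu^{(j)})-2\varepsilon.\end{gathered}\tag{5}$$

**Step 2: a locally accurate projection.** Let $L=\lceil16/\varepsilon\rceil$, and let $\Pi$ be as in (3). Call $v$ *good* if $\Pi$ preserves within a factor $1\pm\varepsilon$ the squared norms of $x_v$ and of all $x_v-x_w$ with $\rho(v,w)\le L$.

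There are at most $(1+\Delta)^L$ such $w$. For some $k\le C\varepsilon^{-3}\log(N/\varepsilon)$, each vertex is therefore bad with probability at most $\varepsilon/N$. Fix $\Pi$ such that $\sum_i\mu^{(i)}(\text{bad vertices})\le\varepsilon$.

For good $v$, let $z_v$ be a nearest point to $\Pi x_v$ in an $\varepsilon$-net of $2\mathbb B^k$ of size at most $(6/\varepsilon)^k$. For bad $v$, put $z_v=0$. Then

$$\bigl||z_v-z_w|^2-|x_v-x_w|^2\bigr|\le20\varepsilon\quad\text{if $v,w$ are good and }\rho(v,w)\le L.\tag{6}$$

**Step 3: the quantizer.** For each ordered pair $i\ne j$, partition the good vertices according to the value of $(z_v,\alpha_{ij}(v))$. List the classes of all these partitions as $V_1,\dots,V_n$, so that $n\le N^2(6/\varepsilon)^k(10/\varepsilon)$. Define

$$h(v)=\bigl(\min\{L,\rho(v,V_a)\}\bigr)_{1\le a\le n}.$$

With the cosets of Proposition 4.3, let $Q$ send $v$ to

$$\bigl(z_v,\sqrt{\varepsilon/q}\;\theta\bigr),\qquad\theta\text{ uniform on }\Gamma_{h(v)}\subset\{0,1\}^{q^2}.$$

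It has $K\le(1+(6/\varepsilon)^k)2^{q^2}$ atoms, and hence $\log K\le(N/\varepsilon)^{C\varepsilon^{-4}}$.

**Step 4: distances do not increase much.** Draw $(v,w)$ from $\pi_{ij}$. Couple the two tags by translating one coset onto the other by a vector of minimum weight. The tags then contribute at most $\varepsilon|h(v)-h(w)|_\infty$ to the cost.

With probability at least $1-4\varepsilon$, both vertices are good and $\rho(v,w)\le1$. In that case, (6) bounds the total cost by $|x_v-x_w|^2+21\varepsilon$. In all cases the cost is at most $16+\varepsilon L\le33$. Thus

$$W_2^2(\mu^{(i)}Q,\mu^{(j)}Q)\le W_2^2(\mu^{(i)},\mu^{(j)})+C\varepsilon.$$

**Step 5: distances do not decrease much.** By gluing, any coupling of $\mu^{(i)}Q$ and $\mu^{(j)}Q$ lifts to a coupling of tagged vertices $(v,\theta)$ and $(w,\theta')$. We claim that, if $v$ and $w$ are good, the squared distance between their atoms is at least

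$$\alpha_{ij}(v)+\alpha_{ji}(w)-20\varepsilon.$$

Let $V_a$ be the class of $v$ in the partition for $(i,j)$, so that $h_a(v)=0$. If $h_a(w)=L$, the tags alone contribute at least $\varepsilon L/2\ge8$, which proves the claim. Otherwise, some $v'\in V_a$ satisfies $\rho(v',w)<L$. Since $z_{v'}=z_v$ and $\alpha_{ij}(v')=\alpha_{ij}(v)$, the claim follows from (5) and (6) applied to $(v',w)$.

One of $v,w$ is bad with probability at most $2\varepsilon$, and the sum of the potentials never exceeds $8$. Taking expectations and using (5), we obtain

$$W_2^2(\mu^{(i)}Q,\mu^{(j)}Q)\ge W_2^2(\mu^{(i)},\mu^{(j)})-C\varepsilon.\qquad∎$$

### B.3 Proof of Corollary 3.4

For the first statement, apply Theorem 3.1 with $N=\lfloor d^\beta\rfloor$ and a fixed $\varepsilon\le\varepsilon_0$ such that $\beta\varepsilon^{-c}\ge2$. For the second, take $N=1/\varepsilon=\lceil(\log d)^{1/c}\rceil$. In both cases $N^{\varepsilon^{-c}}\ge d$ for large $d$.

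For the third, apply Proposition 4.2 with a prime $q\in[4L^2,8L^2]$ and all $D_s=2L$, and rescale to the unit ball. The size $m$ of the union satisfies $\log m\ge n=(2L)^L$. Therefore $L\le\log\log m$ and $m/q^n\le q^{2L+C_0}\le(\log m)^C$. The number of measures and the inverse accuracy are both at most $L^C$. ∎

## C Proofs of Section 4

### C.1 Proof of Proposition 4.1

**The collection.** Take orthonormal vectors $e_*$ and $e_{i,\omega}$, for $i\in\{0,1,2\}$ and $\omega\in\Omega$. Put $\theta=\pi/(2M)$ and $\tau=M^2/2$, and write $1$ for the identity permutation. We list the following random vectors, as functions of a uniform $\omega$.

1. The *corners* $X_i=e_{i,\omega}$, and the vectors $X_i\pm\mathbf 1_A(\omega)e_*$ for $A\in\mathcal A\cup\{\Omega\}$.
2. For $i\ne j$ and $g\in\mathcal G$, the *arc*
$$X^g_{ij,m}=\cos(m\theta)\,e_{i,\omega}+\sin(m\theta)\,e_{j,g\omega},\qquad0\le m\le M,$$
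and its backward extensions $(1+\tau)X^g_{ij,m}-\tau X^g_{ij,m+1}$ for $m<M$.
3. For distinct $i,j,l$ and $g,h,hg\in\mathcal G$, the average of the $3M+3$ vectors of the corresponding *triangle*. This triangle consists of the arcs $X^g_{ij,m}(\omega)$, $X^h_{jl,m}(g\omega)$ and $X^{hg}_{il,m}(\omega)$, with each corner counted once, and the three corners translated by $e_*$.

Let $\mathcal E$ consist of the nonempty sets among $\Omega$, $g^{-1}A$ and $g^{-1}A^c$, for $g\in\mathcal G$ and $A\in\mathcal A$. The collection consists of the conditional laws of the listed vectors given the events of $\mathcal E$.

Each listed vector is an injective function of $\omega$ and has norm at most $1+\tau\theta\le2M$. There are at most $C(|\mathcal A|+M|\mathcal G|+|\mathcal G|^2)$ of them, and $|\mathcal E|\le3|\mathcal G||\mathcal A|$. This gives the stated sizes.

Let $Q$ be $\delta$-accurate. Write $\nu[X|E]=\operatorname{law}(X|E)\,Q$, $\nu[X]=\nu[X|\Omega]$ and $\nu_i=\nu[X_i]$. Given $\omega$, draw $Y$ from $\delta_{X_0(\omega)}Q$.

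**Conditioning.** Since $Q$ is linear,

$$\nu[X]=\mathbb P(E)\,\nu[X|E]+\mathbb P(E^c)\,\nu[X|E^c].$$

Here and below, terms for empty events are omitted. Let $(X,X')$ be an optimal pair of listed vectors, and let $E\in\mathcal E$. Mix an optimal coupling of $\nu[X|E]$ and $\nu[X'|E]$ with the corresponding one for $E^c$, using the weights above. This *split coupling* has cost at most $\|X-X'\|^2+\delta$. It is therefore a $2\delta$-optimal coupling of $\nu[X]$ and $\nu[X']$.

**Optimal pairs.** Suppose that $X=\sum_ia_ie_{i,g_i\omega}+be_*$ and $X'=\sum_ia'_ie_{i,g_i\omega}+b'e_*$, with the same permutations $g_i$. Then

$$\langle X(\omega),X'(\omega')\rangle=\langle a,a'\rangle\mathbf 1_{\omega=\omega'}+bb',$$

so $(X,X')$ is optimal whenever $\langle a,a'\rangle\ge0$. This applies to all pairs in an arc or a triangle. It also applies to $X^g_{ij,m+1}$ and the $m$-th backward extension, for which

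$$\langle a,a'\rangle=(1+\tau)\cos\theta-\tau\ge1-(1+\tau)\theta^2/2\ge0.$$

The pair $(X_i,X_i+\mathbf 1_Ae_*)$ has inner products $\mathbf 1_{\omega=\omega'}$, so it is optimal. The pair $(X_i-\mathbf 1_Ae_*,X_i+\mathbf 1_Ae_*)$ has inner products

$$\mathbf 1_{\omega=\omega'}-\mathbf 1_A(\omega)\mathbf 1_A(\omega')\le1-\tfrac12\mathbf 1_A(\omega)-\tfrac12\mathbf 1_A(\omega'),$$

with equality when $\omega=\omega'$. It is therefore optimal too.

**The maps.** Apply Lemma A.2 with $\lambda=\tau/(1+\tau)$ to each step of an arc. This gives $M$ maps, each $(1+2/M^2)$-Lipschitz. Their composition $T^g_{ij}$ is $e^{2/M}$-Lipschitz. If $Y_m\sim\nu[X^g_{ij,m}]$ and all consecutive pairs are $\delta'$-optimal, summing the errors gives

$$\|Y_M-T^g_{ij}Y_0\|\le CM\sqrt{\delta+\delta'}.\tag{7}$$

Next apply Lemma A.2 with $\lambda=1/2$ and $X^\pm=X_i\pm\mathbf 1_Ae_*$. Let $R_{i,A}$ be the resulting map, and put $\xi_{i,A}=R_{i,A}-\mathrm{id}$ and $\xi_i=\xi_{i,\Omega}$. Define

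$$S_g=T^1_{10}T^g_{01},\qquad f=|\xi_0|,\qquad f_A=|\xi_{0,A}|.$$

These have the required Lipschitz constants.

**Transport of conditional laws.** Fix $E\in\mathcal E$. Glue the split couplings along an arc, separately on $E$ and on $E^c$. Then (7) gives

$$\mathbb P(E)\,W_2^2\bigl((T^g_{ij})_\#\nu[X_i|E],\,\nu[X_j|gE]\bigr)\le C\eta^2.\tag{8}$$

Applying (8) twice, we find that for $A'\in\{\Omega,A,A^c\}$,

$$\mathbb P(A')\,W_2^2\bigl((S_g)_\#\nu[X_0|g^{-1}A'],\,\nu[X_0|A']\bigr)\le C\eta^2.\tag{9}$$

The case $A'=\Omega$ is the first part of (a).

**Proof of (b) and (c).** Apply Lemma A.1 to a triangle. Denote the resulting corner variables by $Z_i,Z_j,Z_l$, and those of the translated corners by $Z_i^+,Z_j^+,Z_l^+$. All pairs are $CM^2\delta$-optimal. By (7),

$$Z_j\approx T^g_{ij}Z_i,\qquad Z_l\approx T^h_{jl}Z_j,\qquad Z_l\approx T^{hg}_{il}Z_i.$$

By Lemma A.2, $Z_i^+-Z_i\approx\xi_i(Z_i)$ and $Z_j^+-Z_j\approx\xi_j(Z_j)$.

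The quantity $\|(Z_i^+-Z_i)-(Z_j^+-Z_j)\|^2$ is a signed sum of the six squared distances between these four variables. The same sum vanishes for the original vectors, so this quantity is at most $CM^2\delta$. We have proven that, in $L^2(\nu_i)$,

$$T^h_{jl}T^g_{ij}\approx T^{hg}_{il},\qquad\xi_j\circ T^g_{ij}\approx\xi_i.\tag{10}$$

The second relation holds for every $g\in\mathcal G$, since we may take $h=1$.

These relations involve only $C$-Lipschitz maps. They can be composed on the left with any $C$-Lipschitz map. By (8) with $E=\Omega$, they can also be composed on the right with any $T$ ending at the appropriate corner. Hence, in $L^2(\nu_0)$,

$$\begin{aligned}S_hS_g=T^1_{10}T^h_{01}T^1_{10}T^g_{01}&\approx T^1_{10}T^1_{21}T^h_{02}T^1_{10}T^g_{01}\\&\approx T^1_{10}T^1_{21}T^h_{12}T^g_{01}\approx T^1_{10}T^1_{21}T^{hg}_{02}\approx S_{hg}.\end{aligned}$$

This is (b). Similarly, $\xi_0\circ S_g\approx\xi_1\circ T^g_{01}\approx\xi_0$, which gives (c).

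**Proof of (d) and the rest of (a).** Choose $Y^+$ so that $(Y,Y^+)$ is the split coupling for $(X_0,X_0+e_*)$, with its two parts realized on $\{\omega\in A\}$ and $\{\omega\notin A\}$. Then

$$\bigl(Y,\;Y+\mathbf 1_A(\omega)(Y^+-Y)\bigr)$$

is a split coupling for $(X_0,X_0+\mathbf 1_Ae_*)$. Lemma A.2 gives

$$\xi_0(Y)\approx Y^+-Y,\qquad\xi_{0,A}(Y)\approx\mathbf 1_A(\omega)(Y^+-Y).$$

Since $\bigl|\|Y^+-Y\|^2-1\bigr|\le\delta$, this proves the second part of (a) and the first part of (d).

Finally, apply (9) with $A'=A$ to the Lipschitz function $f_A-f$, and with $A'=A^c$ to $f_A$. The first part of (d) then yields $f_A(S_gY)\approx\mathbf 1_A(g\omega)f(S_gY)$. Together with (c), this completes the proof. ∎

### C.2 Proof of Proposition 4.2

Write $\mathbb F=\mathbb F_q$ and $[L]=\{1,\dots,L\}$. For $I\subset[L]$, let $\mathcal R_I$ be the space of polynomial functions on $\mathbb F^I$ with degree less than $D_s$ in the variable $s$, for each $s\in I$. Put $\mathcal R=\mathcal R_{[L]}$, so that $|\mathcal R|=q^n$.

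These spaces are invariant under translation of the variables. By the Schwartz–Zippel lemma, two distinct elements of $\mathcal R_I$ differ at more than half of their inputs.

For $F:\mathbb F^L\to\mathbb F$, let $e_I(F)$ be the average, over $x\in\mathbb F^L$, of the normalized Hamming distance from the function $z\in\mathbb F^I\mapsto F(x+z)$ to $\mathcal R_I$.

**Lemma C.1.** *For every $F$, one has $e_{[L]}(F)\le L^{23}\max_{|I|=2}e_I(F)$.*

*Proof.* We first show that if $I$ is partitioned into nonempty sets $I_1,I_2,I_3$, then

$$e_I(F)\le49\sum_{r=1}^3e_{I\setminus I_r}(F).\tag{11}$$

By averaging, it suffices to work on one translate of $\mathbb F^I=E_1\times E_2\times E_3$, where $E_r=\mathbb F^{I_r}$. Let $e$ denote the sum in (11) computed on this translate.

A *slice of type $r$* is obtained by fixing the coordinate in $E_r$. Assign to each slice an element of $\mathcal R_{I\setminus I_r}$ nearest to $F$ on it. Two slices of different types *conflict* if their polynomials differ on their intersection. They then differ on more than half of it. At a uniform point, the polynomials of two given types differ with probability at most $e$. So at most a fraction $2e$ of the pairs of these types conflict.

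Call a slice *heavy* if it conflicts with at least a quarter of the slices of some other type. At most a fraction $16e$ of the slices of each type are heavy. If two slices conflict, more than half of the slices of the third type conflict with at least one of them. Hence one of the two is heavy.

Let $E'_r\subset E_r$ index the slices that are not heavy. We may assume that these sets are nonempty, since otherwise $16e\ge1$. Their polynomials agree and define a function on $E'_1\times E'_2\times E'_3$. In the $r$-th variable, this function belongs to $\mathcal R_{I_r}|_{E'_r}$. It therefore belongs to the tensor product of these three spaces, and extends to an element of $\mathcal R_I$. This element differs from $F$ on at most a fraction $48e+e$ of the points, which proves (11).

If $|I|\ge3$, a partition into nearly equal parts has $2\le|I\setminus I_r|\le\frac45|I|$. Since $147(4/5)^{23}<1$, induction on $|I|$ gives $e_I(F)\le|I|^{23}\max_{|I'|=2}e_{I'}(F)$. ∎

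**The system.** Let $\Omega=\mathcal R\times\mathbb F^L\times\mathbb F^L$, with elements $\omega=(p,u,a)$. For $a\in\mathbb F^L$, define $\phi_a\in\mathcal R$ by

$$\phi_a(x)=\prod_{s=1}^L\;\sum_{j=0}^{D_s-1}(a_sx_s)^j.$$

For $s\in[L]$ and $t\in\mathbb F$, we call the following permutations *moves*:

- $\mathsf U_{s,t}$ adds $t$ to $u_s$;
- $\mathsf A_{s,t}$ adds $t$ to $a_s$;
- $\mathsf P_t$ adds $t\phi_a$ to $p$.

The identity is a move, and each $\mathsf U_{s,t}$ commutes with every move. Let $\mathcal G$ be the set of products of two moves. Then $|\mathcal G|\le(3Lq)^2$.

The *view* $v(\omega)$ consists of the pointers $u,a$ and the tables $z\in\mathbb F^I\mapsto p(u+z)$ for all $|I|=2$. Its *central entry* is $p(u)$. There are at most $q^{2L+L^2q^2}$ views. Assign to them binary words $\kappa(v)$ of length $J\le Cq^5$, pairwise differing in at least $J/4$ places. Let $\mathcal A$ consist of the events $A_j=\{\omega:\kappa_j(v(\omega))=1\}$.

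Take the collection of Proposition 4.1 with $M=2L$. Since $L\le q$, it has the required sizes. Fix a $\delta$-accurate $K$-cell quantizer, and the objects $(\omega,Y)$, $S_g$, $f$, $f_A$ that the proposition provides.

We call a quantity *small* if it is at most $L^C\sqrt\delta$. The absolute constant $C$ will increase a bounded number of times. All bounds are uniform in $q$ and in the moves involved. We take $\delta=L^{-C_0}$ and choose $C_0$ last, so we may assume that $1/2\le\|f(Y)\|\le2$.

Let $\widetilde{\mathbb P}$ be the probability with density $f(Y)^2/\|f(Y)\|^2$. The norm $\|\cdot\|$ still refers to the original probability. We say that an event holds *with high probability* (w.h.p.) if its complement has small $\widetilde{\mathbb P}$-probability.

**Step 1: decoding views.** Define

$$\Phi(y)=\bigl(f(y),\,J^{-1/2}(f_{A_j}(y))_{j\le J}\bigr),\qquad b(v)=\bigl(1,\,J^{-1/2}\kappa(v)\bigr).$$

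The map $\Phi$ is $5$-Lipschitz. For $v\ne v'$ and $s\ge0$,

$$|b(v)-sb(v')|^2\ge(1-s)^2+\tfrac14\min\{1,s^2\}\ge\tfrac15.$$

Let $\hat v(y)$ be a view whose ray $\mathbb R_+b(v)$ is nearest to $\Phi(y)$. The last inequality shows that $|\Phi(y)-rb(v)|<r/5$ implies $\hat v(y)=v$. Hence, for any random vector $Z$ and random view $v$,

$$\widetilde{\mathbb P}\bigl(\hat v(Z)\ne v\bigr)\le100\,\|\Phi(Z)-f(Y)b(v)\|^2.\tag{12}$$

For a word $w=g_m\cdots g_1$ of at most $M$ moves, put $S_w=S_{g_m}\cdots S_{g_1}$. This map is $e^4$-Lipschitz. Summing (a) along the word gives $W_2(\operatorname{law}S_wY,\operatorname{law}Y)\le CM\eta$. After extending the probability space, we obtain a copy $(\omega^w,Y^w)$ of $(\omega,Y)$ such that $\|Y^w-S_wY\|$ is small.

It follows that (b) and (c) hold with small errors when $Y$ is replaced by $S_wY$. Summing (c) along the word shows that $\|f(Y^w)-f(Y)\|$ is small. Applying (c) and (d) to the copy, we see that for each move $g$, both

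$$\|\Phi(S_wY)-f(Y)b(v(\omega^w))\|\quad\text{and}\quad\|\Phi(S_gS_wY)-f(Y)b(v(g\omega^w))\|$$

are small. The normalization $J^{-1/2}$ makes these bounds independent of $J$. By (12), we obtain the first two rules below. The third follows from (b) at the points $S_wY$ and the Lipschitz bound.

**(R1)** If $\|Z-S_wY\|$ is small, then $\hat v(Z)=\hat v(S_wY)$ w.h.p.

**(R2)** For each move $g$, w.h.p. there is $\omega'\in\Omega$ with $\hat v(S_wY)=v(\omega')$ and $\hat v(S_gS_wY)=v(g\omega')$.

**(R3)** Suppose that $w'$ is obtained from $w$ in $O(L)$ steps, each replacing two adjacent moves by one or two moves with the same product. Then $\|S_wY-S_{w'}Y\|$ is small.

**Step 2: decoding a polynomial from an atom.** For $x\in\mathbb F^L$, let $\mathsf U_x$ be the word $\mathsf U_{L,x_L}\cdots\mathsf U_{1,x_1}$. For an atom $y$, define

$$F_y(x)=\text{the central entry of }\hat v(S_{\mathsf U_x}y).$$

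Let $u_y,a_y$ be the pointers of $\hat v(y)$. Choose $p_y\in\mathcal R$ so that $p_y(u_y+\cdot)$ is nearest to $F_y$.

Fix $I=\{s,s'\}$, $x\in\mathbb F^L$ and $z\in\mathbb F^I$. By two applications of (R2), the entry at $z$ in the $I$-table of $\hat v(S_{\mathsf U_x}Y)$ is w.h.p. the central entry of

$$\hat v\bigl(S_{\mathsf U_{s',z_{s'}}}S_{\mathsf U_{s,z_s}}S_{\mathsf U_x}Y\bigr).$$

By (R3) and (R1), that entry is w.h.p. equal to $F_Y(x+z)$. The $I$-table of every view belongs to $\mathcal R_I$. Averaging over $x$ and $z$ therefore shows that $\widetilde{\mathbb E}\,e_I(F_Y)$ is small. Apply Lemma C.1, bounding its maximum by the sum over pairs. We conclude that

$$\widetilde{\mathbb E}\,\operatorname{dist}\bigl(F_Y,\;p_Y(u_Y+\cdot)\bigr)\text{ is small},\tag{13}$$

where the Hamming distance is normalized.

**Step 3: the decoded law is almost invariant.** Let $\sigma$ be the $\widetilde{\mathbb P}$-law of $(p_Y,a_Y)$. It is supported on at most $K$ points. Fix a move $g$ of the form $\mathsf A_{s,t}$ or $\mathsf P_t$, and note that it acts on pairs $(p,a)$. We claim that $\|g_\#\sigma-\sigma\|_{\ell^1}$ is small.

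Let $Y'=Y^g$ be the copy associated with the one-letter word $g$. By Cauchy–Schwarz, $\mathbb E|f(Y')^2-f(Y)^2|$ is small. The $\widetilde{\mathbb P}$-laws of $Y'$ and $Y$ are therefore at small total variation distance. In particular, (13) also holds for $Y'$.

By (R1) and (R2), w.h.p. $u_{Y'}=u_Y$, and $a_{Y'}$ is obtained from $a_Y$ as $g$ prescribes.

Fix $x\in\mathbb F^L$. Since $g$ commutes with the letters of $\mathsf U_x$, (R3) shows that

$$\|S_{\mathsf U_x}Y'-S_gS_{\mathsf U_x}Y\|$$

is small. Also, $L$ applications of (R2) show that the pointers of $\hat v(S_{\mathsf U_x}Y)$ are w.h.p. $(u_Y+x,a_Y)$. By (R1) and (R2), we thus have w.h.p.

$$F_{Y'}(x)=\begin{cases}F_Y(x)&\text{if }g=\mathsf A_{s,t},\\F_Y(x)+t\phi_{a_Y}(u_Y+x)&\text{if }g=\mathsf P_t.\end{cases}$$

Average over $x$, and use (13) for $Y$ and $Y'$. The expected distance from $p_{Y'}$ to $p_Y$ in the first case, or to $p_Y+t\phi_{a_Y}$ in the second, is small. Distinct elements of $\mathcal R$ are at distance more than $1/2$. Hence $(p_{Y'},a_{Y'})=g(p_Y,a_Y)$ w.h.p., which proves the claim.

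**Step 4: almost invariant laws have large support.** For $t\in\mathbb F$ and $r\in\mathbb F^L$, the map

$$H_{t,r}(p,a)=(p+t\phi_{a+r},\,a)$$

is a product of $2L+1$ moves of the kind treated in Step 3. For $C_0$ large enough, we thus have $\|\sigma\circ H_{t,r}-\sigma\|_{\ell^1}\le1/2$ for all $t,r$.

Let $\psi=\sqrt\sigma$, a unit vector of $\ell^2(\mathcal R\times\mathbb F^L)$. The inequality $|\sqrt x-\sqrt y|^2\le|x-y|$ gives $\langle\psi,\psi\circ H_{t,r}\rangle\ge3/4$.

Average this over uniform $t$ and $r$. On each fibre $\mathcal R\times\{a\}$, the averaged operator is convolution with the law of $t\phi_r$. Its eigenvalue at the character associated with a linear form $\ell:\mathcal R\to\mathbb F$ is the fraction of $r$ for which $\ell(\phi_r)=0$.

The coefficients of the polynomial $r\mapsto\ell(\phi_r)$ are the values of $\ell$ on the monomial basis. If $\ell\ne0$, this polynomial is a nonzero element of $\mathcal R$, so the eigenvalue is at most $1/2$. Separating the constant function in each fibre, we obtain

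$$\frac34\le\frac12+\frac1{2|\mathcal R|}\sum_a\Bigl(\sum_p\psi(p,a)\Bigr)^2\le\frac12+\frac{K}{2|\mathcal R|}.$$

The last step is Cauchy–Schwarz on the support of $\psi$. Hence $K\ge|\mathcal R|/2=q^n/2$. ∎

### C.3 Proof of Proposition 4.3

Let $\Lambda=\{(j,j')\in\{0,\dots,L\}^2:|j-j'|\le1\}$, which has $3L+1$ elements. Choose a power of two $q$ with $2n|\Lambda|^2\le q<4n|\Lambda|^2$. Identify $\Lambda$ with a subset of $\mathbb F_q$, and fix distinct $t_1,\dots,t_n\in\mathbb F_q$.

An *edge* is an ordered pair $e=(h,h')$ of points of $\{0,\dots,L\}^n$ with $|h-h'|_\infty\le1$. Its boundary is the formal sum $\partial e=[h]+[h']$, taken modulo $2$. Let $P_e$ be the polynomial of degree less than $n$ such that

$$P_e(t_a)=(h_a,h'_a)\in\Lambda\qquad\text{for all }a.$$

Let $\Psi(e)\in\mathbb F_2^{\mathbb F_q\times\mathbb F_q}$ be the indicator of the graph of $P_e$. Extend $\partial$ and $\Psi$ linearly to *chains*, that is, sums of edges modulo $2$. Define

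$$\Gamma_h=\{\Psi(\gamma):\partial\gamma=[0]+[h]\}.$$

These sets are cosets of $\Psi(\ker\partial)$. The distance between $\Gamma_h$ and $\Gamma_{h'}$ is the minimum weight of $\Psi(\gamma)$ over chains with $\partial\gamma=[h]+[h']$.

Each $\Psi(e)$ has weight $q$, and a path of $|h-h'|_\infty$ edges joins $h$ to $h'$. This proves the upper bound.

For the lower bound, take $h\ne h'$, a chain $\gamma$ with boundary $[h]+[h']$, and an index $a$ with $|h_a-h'_a|=|h-h'|_\infty$. For $t\in\mathbb F_q$, put

$$Z_t=\{z\in\mathbb F_q:\Psi(\gamma)(t,z)=1\}.$$

The set $Z_{t_a}\subset\Lambda$ is the projection of $\gamma$ onto the $a$-th coordinate, modulo $2$. It is a chain in $\{0,\dots,L\}$ with boundary $[h_a]+[h'_a]$, so it crosses every unit interval between $h_a$ and $h'_a$. Its cardinality $r$ therefore satisfies $|h-h'|_\infty\le r\le|\Lambda|$.

In characteristic two, with the convention $0^0=1$,

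$$\sum_{z\in Z_t}z^j=\sum_{e\in\gamma}P_e(t)^j.$$

The right-hand side is a polynomial in $t$ of degree at most $nj$. Hence

$$D(t)=\det\Bigl(\sum_{z\in Z_t}z^{i+j}\Bigr)_{0\le i,j<r}$$

is given by a polynomial of degree at most $nr^2\le q/2$.

The matrix in this determinant is $BB^{\mathsf T}$, where $B=(z^i)_{0\le i<r,\;z\in Z_t}$. At $t=t_a$, the matrix $B$ is an invertible Vandermonde matrix, so $D$ is not the zero polynomial. On the other hand, $D(t)=0$ whenever $|Z_t|<r$. Thus $|Z_t|\ge r$ for at least $q/2$ values of $t$. The weight of $\Psi(\gamma)$ is at least $qr/2$, which concludes the proof. ∎
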